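# A Short Consistency Proof for Lipschitz-Constrained Estimation of NARX Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, a short proof is given of the consistency theorem of Roll, Enqvist and Ljung for least squares estimation of NARX predictors with a linear part and a Lipschitz continuous part. We assume that the regressors lie in a compact set and visit all parts of it with positive frequency, that the noise is centered, has bounded variance and is independent of the current regressor and the past data, and that the true predictor belongs to the model set. The estimate then converges uniformly with probability one. The proof consists of two deterministic inequalities and one scalar law of large numbers.

The original proof infers membership of the model set from two Lipschitz conditions. An example with two regressors shows that this inference, and the theorem as printed, can fail. Membership is in fact necessary, so assuming it loses no valid case of the theorem.

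**Keywords:** System identification, NARX systems, Lipschitz regression, strong consistency

## 1 Introduction

A nonlinear autoregressive system with exogenous inputs (NARX system) is described by a predictor function acting on finitely many past inputs and outputs. Roll et al. (2005) model this function as a linear term plus a Lipschitz continuous term, and fit both by one quadratic program (QP). Their main result, Theorem 3.1, states that the fitted predictor converges with probability one (w.p.1), both in mean square over the data and uniformly. Here, we give a simpler proof.

Without the linear term, the estimator goes back to Bertsimas et al. (1999), whose consistency proof uses Vapnik's learning theory. General consistency results for least squares rest on compactness (Jennrich, 1969) or on entropy conditions (van de Geer and Wegkamp, 1996). More recent work concerns rates. See Schmidt-Hieber and Zamolodtchikov (2024), Peng (2026) and Wang (2026) for Lipschitz regression with independent data, and Ziemann et al. (2022) for dynamical systems. These rate results assume Gaussian or sub-Gaussian noise, whereas only a bounded variance is available here.

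The closest argument is that of Roll et al. (2005), from which we keep the partition of the regressor set and the law of large numbers on each cell. The simplification comes from moving the operation of averaging over cells from the estimation error to the noise. The error is then bounded in terms of itself, and the bound can be solved. No preliminary bound on the estimate, no compactness or covering of a function class, and no pointwise convergence step is needed. The devices used are classical: the basic inequality of least squares (van de Geer, 2000), and projection of the noise on a subspace, as in linear regression (Rigollet and Hütter, 2023, Chapter 2).

One hypothesis has to be corrected. The original proof begins its main estimate by asserting that the true predictor is feasible in the QP. This does not follow from the printed assumptions, and Example 4.2 is a counterexample to the printed theorem. We therefore assume feasibility, and prove that the conclusion is false without it. In Section 5, we also show that the original Lipschitz condition on the nonlinear part is enough if the bounds on the linear parameter are removed.

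## 2 NARX Identification

Let the data be generated by

$$y(t)=f_0(\varphi(t))+e(t),\qquad f_0(x)=\theta_0^Tx+r_0(x),\tag{1}$$

where the regression vector $\varphi(t)$, made up of past inputs and outputs, takes values in a set $\Phi\subset\mathbb R^n$. Given $L\ge0$ and a vector $m_\theta$ of nonnegative bounds, let $(\hat\theta_N,\hat\rho_N)$ be any optimal solution of

$$\begin{array}{ll}\underset{\theta,\rho}{\text{minimize}}&\frac1N\sum_{t=1}^N\big(y(t)-\theta^T\varphi(t)-\rho(t)\big)^2\\ \text{subject to}&\rho(t)-\rho(s)\le L\|\varphi(t)-\varphi(s)\|_2,\quad 1\le s,t\le N,\\ &\pm\theta\preccurlyeq m_\theta,\end{array}\tag{2}$$

where $\preccurlyeq$ is understood component-wise. The estimated predictor is $\hat f_N(x)=\hat\theta_N^Tx+\hat r_N(x)$, with

$$\hat r_N(x)=\tfrac12\max_{t\le N}\big(\hat\rho_N(t)-L\|x-\varphi(t)\|_2\big)+\tfrac12\min_{t\le N}\big(\hat\rho_N(t)+L\|x-\varphi(t)\|_2\big).$$

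This is the extension of McShane (1934). It is $L$-Lipschitz, since maxima and minima of $L$-Lipschitz functions are. At $x=\varphi(s)$, the constraints show that both the maximum and the minimum are attained at $t=s$, so $\hat r_N(\varphi(s))=\hat\rho_N(s)$.

Thus $\hat f_N$ belongs to the *model set*

$$\mathcal F=\{x\mapsto\theta^Tx+r(x)\ :\ \pm\theta\preccurlyeq m_\theta,\ r\text{ is $L$-Lipschitz on }\Phi\}.$$

All members of $\mathcal F$ are Lipschitz with constant $\tilde L=L+\|m_\theta\|_2$.

For sequences $a$ and $b$, write $\langle a,b\rangle_N=\frac1N\sum_{t=1}^Na(t)b(t)$ and $\|a\|_N^2=\langle a,a\rangle_N$. In these expressions, a function $g$ on $\Phi$ stands for the sequence $g(\varphi(t))$. Every member of $\mathcal F$ gives a feasible point of (2), so

$$\|y-\hat f_N\|_N\le\|y-f\|_N\qquad\text{for all }f\in\mathcal F.\tag{3}$$

## 3 Consistency

An *$\varepsilon$-partition* divides $\Phi$ into finitely many disjoint Borel sets $\Phi_1,\dots,\Phi_d$ of diameter at most $\varepsilon$. Given one, let $T_i=\{t\le N:\varphi(t)\in\Phi_i\}$ and $N_i=\operatorname{card}(T_i)$, and put

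$$\eta_N=\max_i\Big|\frac1{N_i}\sum_{t\in T_i}e(t)\Big|,\qquad A_N=\frac1N\sum_{t=1}^N|e(t)|.$$

The first lemma holds for arbitrary data. The second contains all the probability that we need.

**Lemma 3.1**
*Consider an $\varepsilon$-partition with all $N_i\ge1$, and let $g$ be $K$-Lipschitz on $\Phi$. Then*

$$\sup_\Phi|g|\le K\varepsilon+\max_i\sqrt{N/N_i}\;\|g\|_N.\tag{4}$$

*If also $\|g\|_N^2\le2\langle e,g\rangle_N$, then*

$$\|g\|_N\le2\eta_N+\sqrt{2K\varepsilon A_N}.\tag{5}$$

**Proof:** Each cell $\Phi_i$ contains a data point at which $g^2\le(N/N_i)\|g\|_N^2$, and $g$ varies by at most $K\varepsilon$ on the cell. This gives (4).

For $t\in T_i$, let $\bar e(t)$ and $\bar g(t)$ be the means of $e(s)$ and $g(\varphi(s))$ over $s\in T_i$. Then $|\bar e(t)|\le\eta_N$ and $|g(\varphi(t))-\bar g(t)|\le K\varepsilon$. Moreover, $\langle e,\bar g\rangle_N=\langle\bar e,g\rangle_N$, since summing cell by cell shows that both equal $\langle\bar e,\bar g\rangle_N$. Hence, by the Cauchy–Schwarz inequality,

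$$\|g\|_N^2\le2\langle e,g\rangle_N=2\langle\bar e,g\rangle_N+2\langle e,g-\bar g\rangle_N\le2\eta_N\|g\|_N+2K\varepsilon A_N.$$

For $b,c\ge0$, the inequality $z^2\le bz+c$ implies $z\le b+\sqrt c$. This gives (5). □

**Lemma 3.2**
*Suppose that each $e(t)$ has zero mean and variance at most $\sigma^2$, and is independent of $\varphi(t)$ and of the triple $(\varphi(t),\varphi(s),e(s))$ for each $s<t$. Then, for every Borel set $B$ with indicator function $I_B$, it holds w.p.1 that*

$$\frac1N\sum_{t=1}^NI_B(\varphi(t))e(t)\to0,\qquad\limsup_{N\to\infty}A_N\le\sigma.\tag{6}$$

**Proof:** Rajchman's strong law (Chung, 1974, Theorem 5.1.2) states that $\frac1N\sum_{t=1}^N(X_t-\mathrm EX_t)\to0$ w.p.1 if the $X_t$ are uncorrelated with uniformly bounded second moments. It applies to $X_t=I_B(\varphi(t))e(t)$, for which $\mathrm EX_t=0$ and

$$\mathrm E(X_sX_t)=\mathrm E\big(X_sI_B(\varphi(t))\big)\,\mathrm Ee(t)=0,\qquad s<t.$$

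It also applies to the variables $|e(t)|$, which are pairwise independent with means at most $\sigma$. □

**Theorem 3.1**
*Let the data be generated by (1), and let $\hat f_N$ be obtained from (2). Suppose that*

1. *$\varphi(t)$ is stationary with values in the compact set $\Phi$, and for every $\varepsilon>0$ there is an $\varepsilon$-partition with $p_i=P(\varphi(t)\in\Phi_i)>0$ for all $i$,*
2. *for each such partition, $N_i/N\to p_i$ w.p.1 for all $i$,*
3. *the noise is as in Lemma 3.2,*
4. *$f_0\in\mathcal F$.*

*Then, w.p.1,*

$$\frac1N\sum_{t=1}^N\big(\hat f_N(\varphi(t))-f_0(\varphi(t))\big)^2\to0\tag{7}$$

*and*

$$\sup_\Phi|\hat f_N-f_0|\to0.\tag{8}$$

**Proof:** The error $g_N=\hat f_N-f_0$ is Lipschitz with constant $K=2\tilde L$. Taking $f=f_0$ in (3) gives $\|e-g_N\|_N\le\|e\|_N$, that is,

$$\|g_N\|_N^2\le2\langle e,g_N\rangle_N.\tag{9}$$

For each integer $k\ge1$, fix a $1/k$-partition as in the first assumption. There are countably many cells in all, so w.p.1 both $N_i/N\to p_i>0$ and (6) hold for every one of them. Fix such a realization. For each $k$, we then have $N_i\ge1$ for large $N$, and $\eta_N\to0$.

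By (5), $\limsup_N\|g_N\|_N\le\sqrt{2K\sigma/k}$ for every $k$, which is (7). By (4) and (7), $\limsup_N\sup_\Phi|g_N|\le K/k$ for every $k$, which is (8). □

*Remark 3.1.* The noise enters only through the first limit in (6) and the boundedness of $A_N$. Both follow from the limits (21a) and (21b) of Roll et al. (2005). Their extension to mixing noise for which those limits hold is therefore also covered.

Our first two assumptions are those of Roll et al. (2005), except that no probability density is required. The third spells out their whiteness and independence conditions in the form in which their proof uses them. In place of the fourth, they assume that

$$r_0\text{ is $L$-Lipschitz on }\Phi\quad\text{and}\quad f_0\text{ is $\tilde L$-Lipschitz on }\Phi,\tag{10}$$

and assert that this makes $f_0$ feasible. Whenever (10) holds but $f_0\notin\mathcal F$, their conclusion is false, as the following converse shows. It is not needed for the proof above.

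**Proposition 3.1**
*Suppose that the first two assumptions of Theorem 3.1 hold and that $f_0$ is Lipschitz on $\Phi$. If $f_0\notin\mathcal F$, then w.p.1 both (7) and (8) fail.*

**Proof:** The functions $\hat f_N-f_0$ have a common Lipschitz constant, so (4) shows as before that (7) implies (8) outside a null set. Suppose that (8) holds for some realization. Along a subsequence, $\hat\theta_N\to\theta_*$ with $\pm\theta_*\preccurlyeq m_\theta$. Then $f_0(x)-\theta_*^Tx$ is a pointwise limit of the $L$-Lipschitz functions $\hat r_N$, and is itself $L$-Lipschitz. Hence $f_0\in\mathcal F$. □

## 4 Examples

The first example lists cases where the original conditions (10) do imply $f_0\in\mathcal F$, so that Theorem 3.1 gives the original statement unchanged.

**Example 4.1**

Assume (10). If $\pm\theta_0\preccurlyeq m_\theta$, then $f_0\in\mathcal F$ by the first condition. If $m_\theta=0$, so that the model has no linear part, then $\tilde L=L$ and $f_0\in\mathcal F$ by the second.

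If $n=1$, then $f_0\in\mathcal F$ for every $\theta_0$. Indeed, when $\theta_0>m_\theta$, the difference quotients of $f_0$ lie in $[\theta_0-L,\,m_\theta+L]\subset[m_\theta-L,\,m_\theta+L]$. Thus $f_0(x)-m_\theta x$ is $L$-Lipschitz. The case $\theta_0<-m_\theta$ is symmetric.

With two regressors, the implication can fail.

**Example 4.2**

Consider the system

$$y(t)=6u(t-1)+e(t),\qquad\varphi(t)=\big(u(t-1),\,u(t-2)\big)^T,$$

where the $u(t)$ are uniform on $[0,1]$, the $e(t)$ are standard normal, and all these variables are independent. Here $\Phi=[0,1]^2$, $\theta_0=(6,0)^T$ and $r_0=0$. Choose $L=1$ and $m_\theta=(3,4)^T$, so that $\tilde L=6$.

The regressor is stationary with density one on $\Phi$, and the noise is as in Lemma 3.2. The cell frequencies converge, by the strong law applied to even and odd $t$ separately. Since (10) also holds, all assumptions of Roll et al. (2005, Theorem 3.1) are satisfied.

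However, every $f\in\mathcal F$ has $f(1,0)-f(0,0)\le3+1=4$, while the same difference for $f_0$ is $6$. Hence $\sup_\Phi|\hat f_N-f_0|\ge1$ for all $N$. By Proposition 3.1, (7) also fails w.p.1.

## 5 Discussion

It is instructive to compare the two proofs. Roll et al. (2005) bound the noise term using $\sup_\Phi|\hat f_N|$, which must first be controlled by a separate estimate and a second version of the law of large numbers. A proof through the Arzelà–Ascoli theorem or covering numbers likewise has to confine the estimates to a compact class, and then establish a law of large numbers uniformly over that class. In Lemma 3.1, the noise term is bounded using $\|g\|_N$, the very quantity being estimated, and these steps disappear. The original passage from (7) to (8), by contradiction and then by a finite net, is replaced by (4). This inequality is a direct form of the observation behind their equation (24).

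The difficulty in Example 4.2 is caused by the bounds on $\theta$, which Roll et al. (2005) add to their basic QP only for the consistency analysis. These bounds can be removed by a rescaling familiar from convex M-estimation (see van de Geer, 2002).

**Corollary 5.1**
*Suppose that the first three assumptions of Theorem 3.1 hold and that $r_0$ is $L$-Lipschitz on $\Phi$. If the constraint $\pm\theta\preccurlyeq m_\theta$ is deleted from (2), then (7) and (8) hold w.p.1 for every $\theta_0$.*

**Proof:** The true system is now feasible, so (9) holds. Write $g_N(x)=a_N^Tx+q_N(x)$, where $a_N=\hat\theta_N-\theta_0$ and $q_N=\hat r_N-r_0$ is $2L$-Lipschitz. Let $s_N=\sup_\Phi|g_N|$, and let $D$ be the diameter of $\Phi$. Every difference $v$ of two points of $\Phi$ satisfies $|a_N^Tv|\le2(s_N+LD)$.

Among these differences, choose a basis of their span. Expansion in this basis gives a constant $\kappa$, depending only on $\Phi$, such that $|a_N^Tv|\le2\kappa(s_N+LD)\|v\|_2$ on the span. Therefore $h_N=g_N/(1+s_N)$ is Lipschitz on $\Phi$ with the fixed constant $K=2L+2\kappa(1+LD)$.

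The function $h_N$ also satisfies (9), since that inequality is preserved when $g_N$ is multiplied by a number in $(0,1]$. These are the only two properties of $g_N$ used in the proof of Theorem 3.1. Hence $s_N/(1+s_N)=\sup_\Phi|h_N|\to0$ w.p.1. This gives (8), and (7) follows from $\|g_N\|_N\le s_N$. □

## 6 Conclusions

The consistency of Lipschitz-constrained least squares for NARX systems has been derived from two inequalities on a partition and one scalar law of large numbers. Under the regressor and noise assumptions of Theorem 3.1, a Lipschitz continuous predictor is estimated consistently if and only if it belongs to the model set. This proves the theorem of Roll et al. (2005) in all cases where it is valid. Without bounds on the linear parameter, it is enough that $L$ bounds the Lipschitz constant of the nonlinear part.

## References

D. Bertsimas, D. Gamarnik, and J. N. Tsitsiklis. Estimation of time-varying parameters in statistical models: An optimization approach. *Machine Learning*, 35(3):225–245, 1999.

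K. L. Chung. *A Course in Probability Theory*. Academic Press, New York, second edition, 1974.

R. I. Jennrich. Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics*, 40(2):633–643, 1969.

E. J. McShane. Extension of range of functions. *Bulletin of the American Mathematical Society*, 40(12):837–842, 1934.

J. Peng. Sup-norm convergence rates of nonparametric least squares estimators via local perturbations. arXiv:2612.09358, 2026.

P. Rigollet and J.-C. Hütter. High-dimensional statistics. arXiv:2310.19244, 2023.

J. Roll, M. Enqvist, and L. Ljung. Consistent nonparametric estimation of NARX systems using convex optimization. Technical Report LiTH-ISY-R-2721, Linköpings universitet, 2005.

J. Schmidt-Hieber and P. Zamolodtchikov. Local convergence rates of the nonparametric least squares estimator with applications to transfer learning. *Bernoulli*, 30(3):1845–1877, 2024.

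S. van de Geer. *Empirical Processes in M-Estimation*. Cambridge University Press, Cambridge, 2000.

S. van de Geer. M-estimation using penalties or sieves. *Journal of Statistical Planning and Inference*, 108:55–69, 2002.

S. van de Geer and M. Wegkamp. Consistency for the least squares estimator in nonparametric regression. *Annals of Statistics*, 24(6):2513–2523, 1996.

X. Wang. Risk and bias of least squares in convex and Lipschitz regression. arXiv:2612.35456, 2026.

I. Ziemann, H. Sandberg, and N. Matni. Single trajectory nonparametric learning of nonlinear dynamics. arXiv:2202.08311, 2022.
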